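# A short proof of the inverse Sanov theorem on a finite set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Bayesian estimation of a law on a finite set, with an arbitrary prior. Suppose that the empirical distributions converge to a law $\mu$ in the support of the prior, and that no point of $\mu$-mass zero is observed. Ganesh and O'Connell showed that the posteriors then satisfy a large deviation principle. We give a short elementary proof, by placing the likelihood between two powers of one fixed function. Under the same hypotheses, the argument also gives their formula for the predictive probability of ruin.

## 1. Introduction and preliminaries

Throughout, $\Omega$ is a finite set and $\mathcal M$ is the simplex of probability measures on $\Omega$, with its usual compact topology. A function $I:\mathcal M\to[0,\infty]$ is a *good rate function* if $\{I\le r\}$ is compact for every finite $r$. Probability measures $P_n$ on $\mathcal M$ obey the *large deviation principle* (LDP) with rate function $I$ if every Borel set $B$, with interior $B^\circ$ and closure $\bar B$, satisfies

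$$
-\inf_{B^\circ} I\le\liminf_{n\to\infty}\frac1n\log P_n(B)\le\limsup_{n\to\infty}\frac1n\log P_n(B)\le-\inf_{\bar B} I .
$$

We use the conventions $\inf\emptyset=\infty$, $\log 0=-\infty$ and $0^0=1$. The relative entropy of $\mu$ with respect to $\nu$ is

$$
H(\mu|\nu)=\sum_{x:\,\mu(x)>0}\mu(x)\log\frac{\mu(x)}{\nu(x)},
$$

which lies in $[0,\infty]$ by Jensen's inequality.

By Sanov's theorem, the empirical distributions of an i.i.d. sample from $\mu$ obey the LDP with rate function $H(\cdot|\mu)$. Ganesh and O'Connell (1999) proved a Bayesian counterpart, Theorem 1 below, in which the posteriors have rate function $H(\mu|\cdot)$ on the support of the prior. Their proof treats the normalising constant, closed sets and open sets separately, each time passing to a limit over shrinking balls. It appeals to the continuity of $H(\cdot|\cdot)$, which needs care at the boundary of the simplex: for example, $H(\rho|\delta_x)$ is zero at the point mass $\rho=\delta_x$ and infinite elsewhere.

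In this note we replace the three arguments by one estimate. The hypotheses on the data say that the empirical distributions satisfy $a_n\mu\le\mu_n\le b_n\mu$ for numbers $a_n,b_n\to1$. Since probabilities are at most one, the likelihood then lies between two powers of a function that does not depend on $n$. This comparison holds on the whole simplex, including its boundary. Integrating it gives both large deviation bounds and the asymptotics of the normalising constant. In Section 3 we use it again to recover the ruin formula of Ganesh and O'Connell, without Varadhan's lemma.

The finiteness of $\Omega$ is what gives $a_n,b_n\to1$. Some restriction is necessary, since on a countable space the posterior can be inconsistent at a point of the support of the prior (Freedman, 1963). For Dirichlet priors on compact metric spaces, see Ganesh and O'Connell (2000).

The integration step is classical. It is Laplace's principle, in the form of the textbook proof that $L^n$ norms tend to the $L^\infty$ norm, and its use for posteriors goes back at least to Berk (1966). Exponential rates for posteriors are also studied by Grendár (2006) for discrete priors, and by Shalizi (2009) and Su and Mukherjee (2021) for dependent data. Mildner (2026) treats Gibbs posteriors and gives a counterexample to Shalizi's contraction rate theorem.

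The closest short argument we know is that of Grendár and Judge (2009, Theorem 2.1), for open sets of densities under prior mass conditions. (They trace the large deviations approach to Ben-Tal et al., 1987.) They bound the integrated likelihood above by the supremum of the likelihood, and below by integrating over its near-maximisers. That route requires two further facts: the normalised maximal log-likelihood must converge, and the prior mass of the sets of near-maximisers, which vary with $n$, must not decay exponentially. One cannot simply quote uniform convergence of the normalised log-likelihood, because the error $\sum_x(\mu_n(x)-\mu(x))\log\nu(x)$ is unbounded in $\nu$ whenever $\mu_n\ne\mu$. Our contribution is the use of the comparison (2) below, which removes both steps. After it, the supremum and the set of near-maximisers are independent of $n$.

## 2. The LDP

Fix a prior $\pi$, that is, a Borel probability measure on $\mathcal M$, and write $K$ for its support. Thus $K$ is closed, $\pi(K)=1$, and every open set that meets $K$ has positive prior mass.

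For observations $x_1,x_2,\ldots\in\Omega$, put $\mu_n=\frac1n\sum_{k=1}^n\delta_{x_k}$. The likelihood $\ell_n$ and the posterior $\pi^n$ are given by

$$
\ell_n(\nu)=\prod_{x\in\Omega}\nu(x)^{n\mu_n(x)},\qquad Z_n(B)=\int_B\ell_n\,d\pi,\qquad \pi^n(B)=\frac{Z_n(B)}{Z_n(\mathcal M)}. \tag{1}
$$

The proof will show that the denominator is positive under the hypotheses of the theorem.

**Theorem 1** (Ganesh and O'Connell, 1999). *Assume that $\mu_n\to\mu\in K$, and that $\mu_n(x)=0$ for all $n$ whenever $\mu(x)=0$. Then the posteriors $\pi^n$ obey the LDP with good rate function*

$$
I(\nu)=\begin{cases}H(\mu|\nu),&\nu\in K,\\ \infty,&\nu\notin K.\end{cases}
$$

*If $K$ is convex, so is $I$.*

**Proof.** Define

$$
f(\nu)=\prod_{x\in\Omega}\nu(x)^{\mu(x)} .
$$

This function is continuous on $\mathcal M$, with $f(\mu)>0$ and $f(\nu)=f(\mu)e^{-H(\mu|\nu)}$. Let $s(B)$ be the supremum of $f$ on $B\cap K$, or $0$ if that set is empty. Then $s(B)=f(\mu)\exp(-\inf_B I)$.

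Let $a_n$ and $b_n$ be the least and the greatest of the ratios $\mu_n(x)/\mu(x)$ over those $x$ with $\mu(x)>0$. By hypothesis, $a_n,b_n\to1$ and $a_n\mu(x)\le\mu_n(x)\le b_n\mu(x)$ for every $x\in\Omega$. As $0\le\nu(x)\le1$, comparing exponents factor by factor gives

$$
f^{\,nb_n}\le\ell_n\le f^{\,na_n}\quad\text{on }\mathcal M. \tag{2}
$$

Hence, for every Borel set $B$ and every $t>0$,

$$
t^{\,nb_n}\,\pi\big(B^\circ\cap\{f>t\}\big)\le Z_n(B)\le s(B)^{na_n}. \tag{3}
$$

If $t<s(B^\circ)$, the open set $B^\circ\cap\{f>t\}$ meets $K$, so its prior mass is a positive constant. Take $n$th roots, let $n\to\infty$, and then let $t\uparrow s(B^\circ)$. We get

$$
s(B^\circ)\le\liminf_{n\to\infty}Z_n(B)^{1/n}\le\limsup_{n\to\infty}Z_n(B)^{1/n}\le s(B), \tag{4}
$$

the first inequality being trivial if $s(B^\circ)=0$.

Since $\mu\in K$, we have $s(\mathcal M)=f(\mu)$. So (3) and (4) with $B=\mathcal M$ show that $Z_n(\mathcal M)>0$ for all $n$ and that $Z_n(\mathcal M)^{1/n}\to f(\mu)$. Dividing (4) by this limit and taking logarithms gives

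$$
-\inf_{B^\circ}I\le\liminf_{n\to\infty}\frac1n\log\pi^n(B)\le\limsup_{n\to\infty}\frac1n\log\pi^n(B)\le-\inf_BI\le-\inf_{\bar B}I,
$$

which is the LDP.

Finally, $\{I\le r\}=K\cap\{f\ge f(\mu)e^{-r}\}$ is closed in $\mathcal M$, and hence compact. The function $H(\mu|\cdot)$ is convex because $-\log$ is, so $I$ is convex whenever $K$ is. $\square$

## 3. Application to the probability of ruin

Now let $\Omega$ be a finite set of real numbers, representing a gambler's possible losses on one bet. Let $S_k$ be the random walk started at $0$ with step distribution $\nu$. For initial capital $Q>0$, the probability of ruin $R(Q,\nu)$ is the probability that $S_k>Q$ for some $k$. It is an increasing limit of polynomials in $\nu$, and so is Borel measurable. Put

$$
\varphi_\nu(\theta)=\sum_{x\in\Omega}e^{\theta x}\nu(x),\qquad \gamma(\nu)=\sup\{\theta\ge0:\varphi_\nu(\theta)\le1\}\in[0,\infty].
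$$

Ganesh and O'Connell (1999, Section 3) derive the following formula for the posterior mean of $R$ from Varadhan's lemma, treating $\gamma$ as finite and continuous. These properties can fail on the boundary: if $\Omega=\{0,1\}$, then $\gamma$ is infinite at $\delta_0$ and zero elsewhere. The argument of Section 2 needs only semicontinuity.

**Corollary 2.** *Let $\Omega\subset\mathbb R$ be finite. Under the hypotheses of Theorem 1, for every $q>0$,*

$$
\lim_{n\to\infty}\frac1n\log\int R(qn,\nu)\,\pi^n(d\nu)=-\inf_{\nu\in K}\{H(\mu|\nu)+q\gamma(\nu)\}.
$$

**Proof.** Set $g=e^{-\gamma}$ and $c=\max_{x\in\Omega}|x|$. We first recall the proof of the classical Wald bounds

$$
g(\nu)^{Q+c}\le R(Q,\nu)\le g(\nu)^{Q}. \tag{5}
$$

If $\nu$ charges no positive point, then $g=R=0$. If it charges a positive point and has non-negative mean, then $\gamma=0$ and the walk is almost surely unbounded above, so $g=R=1$. In the remaining case, $0<\gamma<\infty$, $\varphi_\nu(\gamma)=1$, and $S_k\to-\infty$ almost surely. The martingale $e^{\gamma S_k}$, stopped at the first time $\tau$ that the walk exceeds $Q$, is bounded. Thus $E[e^{\gamma S_\tau};\tau<\infty]=1$, and (5) follows because $Q<S_\tau\le Q+c$ on $\{\tau<\infty\}$.

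Each $\varphi_\nu$ is continuous and convex, with $\varphi_\nu(0)=1$. So for $0\le\theta<\infty$ the set $\{\gamma\ge\theta\}$ equals $\{\nu:\varphi_\nu(\theta)\le1\}$, which is closed. It follows that $g$, and therefore $h=fg^q$, is lower semicontinuous.

Put $b_n'=\max\{b_n,\,1+c/(qn)\}$, so that $b_n'\to1$. Since $a_n\le1$ and $f,g$ take values in $[0,1]$, multiplying (2) by (5) gives

$$
h^{\,nb_n'}\le R(qn,\cdot)\,\ell_n\le h^{\,na_n}.
$$

This has the form of (2). The passage from (2) to (4) used continuity of $f$ only to ensure that the sets $\{f>t\}$ are open, and the sets $\{h>t\}$ are open too. Taking $B=\mathcal M$, we obtain

$$
\Big(\int R(qn,\cdot)\,\ell_n\,d\pi\Big)^{1/n}\longrightarrow\ \sup_Kh=f(\mu)\exp\Big(-\inf_{\nu\in K}\{H(\mu|\nu)+q\gamma(\nu)\}\Big).
$$

Now divide by $Z_n(\mathcal M)^{1/n}$, which tends to $f(\mu)$, and take logarithms. $\square$
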